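\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\bJ}{\mathbf{J}}

\begin{document}

\title[Splitting of monotone operators and the UMD property]{On the splitting of monotone operators in Banach spaces and the UMD property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a zero of the sum of two maximally monotone operators can be approximated when the operators are accessed one at a time. Let $X$ be a real, reflexive, smooth and strictly convex Banach space, and let $\kappa_N(X)$ be its unconditionality constant for martingale difference sequences of length $N$, with $N$ even. If a primal-dual solution lies in the unit ball, then $N$ alternating rounds, each using finitely many resolvent evaluations of one operator, reduce the residuals and the duality gap to $17\kappa_N(X)/N$. In $L_2([0,1];X)$ no deterministic method does better than $\kappa_N(X)/(2N)$. Hence the Hilbert space rate $O(1/N)$ is attainable in $L_2([0,1];X)$ exactly when $X$ is a UMD space. This is also equivalent to the weak monotonicity, in the sense of Huang, Peng and Tang, of the map $(x,w)\mapsto(w,x)$ for some equivalent smooth norm on $X\times X^*$. Using resolvents in this product space, we extend the Peaceman--Rachford method, with constant step and ergodic rate $O(1/N)$, to UMD spaces. In uniformly convex UMD spaces it gives strong convergence for solvable sums of a maximally $\alpha$-monotone and a maximally $\beta$-monotone operator with $\alpha+\beta>0$.
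\end{abstract}

\maketitle

\section{Introduction}

Let $A,B:X\rightrightarrows X^*$ be maximally monotone operators on a real Banach space. Convex feasibility problems, composite minimization problems and variational inequalities all lead to the inclusion
\begin{equation}\label{problem}
\text{find } x\in X\quad\text{such that}\quad 0\in Ax+Bx .
\end{equation}
A splitting method treats \eqref{problem} by working with $A$ and $B$ in turn. In Hilbert spaces the basic examples are the Peaceman--Rachford and Douglas--Rachford methods of Lions and Mercier \cite{LM}, which need only the two resolvents. Their averaged iterates converge at the rate $O(1/N)$ \cite{HY,DY}, and this order is optimal \cite{AS,WS}. Dao and Phan \cite{DP} adapted the Douglas--Rachford method to an $\alpha$-monotone and a $\beta$-monotone operator with $\alpha+\beta\ge0$. See \cite{ADT,BRT} for recent developments in the Hilbert setting.

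Huang, Peng and Tang \cite{HPT} recently carried $\alpha$-monotonicity over to smooth Banach spaces by measuring it against the duality mapping $J$. They studied the resolvent $(J+\lambda A)^{-1}J$ and the forward-reflected-backward method. That method requires one operator to be single-valued and Lipschitz, and their analysis takes place in 2-uniformly convex and uniformly smooth spaces. Less is known for two set-valued operators. Combettes and Nguyen \cite{CN} gave a strongly convergent method in reflexive spaces, without a rate. Ma, Xiao and Zhao \cite{MXZ} proposed Bregman versions of the Lions--Mercier methods and analyzed them under additional assumptions. To our knowledge, it has not been determined which Banach spaces allow splitting at the Hilbert space rate.

We show that the answer is governed by the unconditionality of martingale differences (UMD), and that the definition of \cite{HPT} detects exactly this property. Let $X$ be reflexive, smooth and strictly convex, let $\kappa_N(X)$ be its UMD constant for martingales of length $N$, and write $L_2(X)=L_2([0,1];X)$. Rates refer to problems with a primal-dual solution in the unit ball, and $N$ is even. Our contributions are the following.

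(i) We find the optimal accuracy of splitting in $L_2(X)$ up to an absolute constant. In both $X$ and $L_2(X)$, accuracy $17\kappa_N(X)/N$ is reached in $N$ alternating rounds. A round consists of finitely many ordinary resolvents of one operator or, alternatively, of one resolvent with a suitably chosen kernel. In $L_2(X)$ no deterministic method beats $\kappa_N(X)/(2N)$, even for the intersection of two polyhedral sets (Theorems \ref{upper} and \ref{lower}).

(ii) We deduce that the rate $O(1/N)$ is attainable in $L_2(X)$ if and only if $X$ is a UMD space. Equivalently, the flip $S(x,w)=(w,x)$ is weakly monotone in the sense of \cite{HPT} for some equivalent smooth norm on $X\times X^*$ (Theorem \ref{char}). The rate $O(1/N)$ thus holds in $L_p$ and in the Schatten classes for all $1<p<\infty$. It fails in a certain 2-uniformly convex and uniformly smooth space.

(iii) We extend the Peaceman--Rachford method to UMD spaces. The iteration has a constant step, and each step is a resolvent in $X\times X^*$ that involves only one of the two operators. It has ergodic rate $O(1/N)$. When $X$ is also uniformly convex, it gives strong convergence for solvable problems with $\alpha+\beta>0$, without any Lipschitz assumption (Theorem \ref{PRthm} and Corollary \ref{PRcor}).

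Several earlier ideas enter the proofs. Kalton, Konyagin and Vesel\'y \cite{KKV} proved that a quadratic form is a difference of continuous convex functions exactly when the associated operator is a UMD operator. The renorming in (ii) is their theorem for the duality pairing, with uniform convexity and smoothness added. Our potentials are built by Burkholder's method \cite{Bu}, which Foster, Rakhlin and Sridharan \cite{FRS} used to design online learning algorithms. Sherman \cite{Sh} used a regularizer mixing primal and dual variables to obtain a $1/N$ rate for $\ell_\infty$ regression. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}.

Section 2 fixes notation and recalls the facts we need. Section 3 proves the two bounds and the characterization. Section 4 treats the Peaceman--Rachford method, and Section 5 concludes.

\section{Preliminaries}

Throughout, $X\neq\{0\}$ is a real, reflexive, smooth and strictly convex Banach space. Then $L_2(X)$ has the same properties, and its dual is $L_2(X^*)$. We write $J$ for the normalized duality mapping and
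\[
\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .
\]
A monotone operator $T$ is maximal if and only if $J+\lambda T$ is onto for one, and then every, $\lambda>0$ \cite{Ro}. In that case $(J+\lambda T)^{-1}$ is single-valued and bounded on bounded sets. In a uniformly convex space, $\phi(x_k,y_k)\to0$ implies $x_k-y_k\to0$ for bounded sequences \cite{KT}.

\begin{definition}[\cite{HPT}]\label{alphadef}
An operator $T$ from a smooth Banach space to its dual is \emph{$\alpha$-monotone} if
\[
\langle x-y,u-v\rangle\ge\alpha\langle x-y,Jx-Jy\rangle\qquad\text{for all }(x,u),(y,v)\in\gra T .
\]
It is \emph{weakly monotone} if this holds for some $\alpha<0$.
\end{definition}

By \cite{HPT}, $T$ is maximally $\alpha$-monotone if and only if $T-\alpha J$ is maximally monotone.

Let $Z=X\times X^*$ with $\|(x,w)\|^2=\|x\|^2+\|w\|^2$. For $z=(x,w)$ and $z'=(x',w')$ put
\[
c(z)=\langle x,w\rangle,\qquad [z,z']=\langle x,w'\rangle+\langle x',w\rangle .
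\]
Then $c(z+z')=c(z)+[z,z']+c(z')$ and $|c(z)|\le\frac12\|z\|^2$. The \emph{flip} $S(x,w)=(w,x)$ is an isometry of $Z$ onto $Z^*=X^*\times X$. It satisfies $\langle z',Sz\rangle=[z,z']$ and $S=\nabla c$. The tangent of $c$ at $m\in Z$ is the affine function
\[
t_m(\zeta)=[m,\zeta]-c(m)=c(\zeta)-c(\zeta-m).
\]

\begin{lemma}[Fitzpatrick \cite{Fi}]\label{fitz}
If $T$ is maximally monotone, then $F_T=\sup_{m\in\gra T}t_m$ is convex and lower semicontinuous. Moreover $F_T\ge c$, with equality exactly on $\gra T$.
\end{lemma}

A \emph{Kuhn--Tucker point} of a maximally monotone pair $(A,B)$ is a point $(x,w)$ with $-w\in Ax$ and $w\in Bx$. We call the pair \emph{normalized} if it has a Kuhn--Tucker point of norm at most $1$. Every solvable pair becomes normalized after both graphs are dilated by the same factor. To treat the two operators together, we put $\sigma_k=(-1)^k$ and
\[
G_k=\{(x,-a):a\in Ax\}\quad(k\text{ odd}),\qquad G_k=\gra B\quad(k\text{ even}).
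\]
The Kuhn--Tucker points form the set $G_1\cap G_2$, and
\begin{equation}\label{Gmon}
\sigma_kc(m-m')\ge0\qquad(m,m'\in G_k).
\end{equation}

All martingales are defined on finite probability spaces and start from a constant. We write $df_k=f_k-f_{k-1}$. Let $\kappa_N(X)$ be the least constant $\kappa$ such that
\[
\Big\|\sum_{k=1}^N\varepsilon_k\,df_k\Big\|_{L_2}\le\kappa\|f_N\|_{L_2}
\]
for all $X$-valued martingales with $f_0=0$ and all signs $\varepsilon_k=\pm1$. By convexity the inequality then holds for all $\varepsilon_k\in[-1,1]$. Merging consecutive steps of equal sign shows that the signs $\varepsilon_k=\sigma_k$ alone give the same constant. The sequence $\kappa_N(X)$ is nondecreasing and $1\le\kappa_N(X)\le2N$. By Fubini's theorem, $\kappa_N(L_2(X))=\kappa_N(X)$.

The space $X$ is a \emph{UMD space} if $\sup_N\kappa_N(X)<\infty$. Examples are the $L_p$ spaces, the Schatten classes and their closed subspaces, for $1<p<\infty$. Every UMD space is superreflexive \cite{HNVW}, and so has an equivalent norm that is both uniformly convex and uniformly smooth \cite{DGZ}.

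\begin{lemma}\label{mart}
Let $M_k=(f_k,g_k)$, $0\le k\le n$, be a $Z$-valued martingale, where $n\le N$, and let $\varepsilon_k\in[-1,1]$. Then $\E c(M_k)-\E c(M_{k-1})=\E c(dM_k)$, and
\[
\sum_{k=1}^n\varepsilon_k\E c(dM_k)=\E\Big\langle\sum_{k=1}^n\varepsilon_k\,df_k,\ g_n\Big\rangle\le\kappa_N(X)\,\E\|M_n\|^2 .
\]
\end{lemma}

\begin{proof}
Both identities follow from the orthogonality of martingale differences. Since $\|f_n-f_0\|_{L_2}\le2\|f_n\|_{L_2}$, the middle term is at most $2\kappa_N(X)\|f_n\|_{L_2}\|g_n\|_{L_2}\le\kappa_N(X)\E\|M_n\|^2$.
\end{proof}

\section{The optimal rate of splitting in Banach spaces}

In this section we define splitting methods and their accuracy, and state the main theorems. The proofs follow in three further subsections.

\subsection{Splitting methods and the main theorems}

We measure accuracy by the primal residual, the dual residual and the duality gap.

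\begin{definition}
A quadruple $(x,a,y,b)\in Z\times Z$ is an \emph{$\varepsilon$-solution} for $(A,B)$ if
\[
\|x-y\|\le\varepsilon,\qquad\|a+b\|\le\varepsilon,\qquad F_A(x,a)+F_B(y,b)\le\varepsilon .
\]
\end{definition}

By Lemma \ref{fitz}, the $0$-solutions are exactly the quadruples $(x,-w,x,w)$ in which $(x,w)$ is a Kuhn--Tucker point.

\begin{remark}\label{cones}
Let $\partial\iota_C$ be the normal cone operator of a nonempty closed convex set $C$. If $x\notin C$ and $u$ is the point of $C$ nearest to $x$, then $m=(u,rJ(x-u))\in\gra\partial\iota_C$ for all $r>0$. Moreover $t_m(x,a)=\langle u,a\rangle+r\|x-u\|^2$, so $F_{\partial\iota_C}(x,a)=+\infty$. An $\varepsilon$-solution for $(\partial\iota_C,\partial\iota_D)$ therefore satisfies $x\in C$, $y\in D$ and $\|x-y\|\le\varepsilon$.
\end{remark}

A Banach space carries several kinds of resolvent. The next definition lets the lower bound cover them together.

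\begin{definition}
A \emph{query} is a set $Q$ of finite tuples of points of $Z$ such that the graph of every maximally monotone operator contains a tuple from $Q$. An \emph{admissible answer} of $T$ to $Q$ is any tuple from $Q$ contained in $\gra T$.

An \emph{$N$-round method} is a deterministic adaptive procedure that puts finitely many queries to $A$ in each odd round and to $B$ in each even round, and returns a quadruple after round $N$. It has no other access to $A$ and $B$, and its other computations are unrestricted. It has \emph{accuracy $\varepsilon$} on a class of pairs if it terminates with an $\varepsilon$-solution for every pair in the class and all admissible answers.
\end{definition}

Evaluating $(J+\lambda T)^{-1}\xi$ is the query $\{(x,a):Jx+\lambda a=\xi\}$. Evaluating the metric resolvent at $x_0$ is the query $\{(x,a):J(x-x_0)+\lambda a=0\}$. Both have a unique answer. More generally, one may solve $0\in Mx+Tx$ for a kernel $M$ that makes this inclusion always solvable. This covers Bregman resolvents and the warped resolvents of \cite{BC} with such kernels.

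\begin{theorem}\label{upper}
For every even $N$ there is an $N$-round method in $X$ with accuracy $17\kappa_N(X)/N$ on all normalized pairs. It can be chosen in either of two forms.

\emph{(i)} Each round solves one inclusion $0\in Mx+Ax$ or $0\in Mx+Bx$, where the maximally monotone kernel $M$ is determined by the earlier answers.

\emph{(ii)} Each round consists of finitely many evaluations of $(J+\lambda A)^{-1}$ or of $(J+\lambda B)^{-1}$, for any prescribed $\lambda>0$.
\end{theorem}

\begin{theorem}\label{lower}
Let $N$ be even. Suppose that an $N$-round method in $L_2(X)$ has accuracy $\varepsilon$ on all normalized pairs of normal cone operators of polyhedral sets. Then $\varepsilon\ge\kappa_N(X)/(2N)$.
\end{theorem}

Here a polyhedral set is one defined by finitely many continuous linear inequalities. Theorem \ref{upper} applies to $L_2(X)$ with the same constant. Hence the optimal accuracy in $L_2(X)$ lies between $\kappa_N(X)/(2N)$ and $17\kappa_N(X)/N$.

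\begin{theorem}\label{char}
The following are equivalent.

\emph{(i)} $X$ is a UMD space.

\emph{(ii)} There is a constant $C$ such that, for every even $N$, some $N$-round method in $L_2(X)$ has accuracy $C/N$ on all normalized pairs.

\emph{(iii)} The flip $S$ is weakly monotone for some equivalent smooth norm on $Z$.

\emph{(iv)} Both $S$ and $-S$ are $(-\frac12)$-monotone for some equivalent norm on $Z$ that is uniformly convex and uniformly smooth.
\end{theorem}

\begin{remark}
It is essential in (iii) to use Definition \ref{alphadef}. The classical inequality $\langle z,Sz\rangle\ge-\|z\|^2$ holds in every space and carries no geometric information.
\end{remark}

\begin{corollary}
There is a 2-uniformly convex and uniformly smooth Banach space in which no sequence of $N$-round methods has accuracy $O(1/N)$ on all normalized pairs.
\end{corollary}

\begin{proof}
Fix $1<p<2$, and put $X_0=\R$ and $X_{n+1}=\ell_p^2(\ell_2^2(X_n))$. Qiu \cite{Qi} proved that the UMD constants of $X_n$ tend to infinity. Hence the $\ell_2$-sum $X$ of these spaces is not a UMD space. It is a $p$-convex and 2-concave Banach lattice, so it has an equivalent norm that is 2-uniformly convex and uniformly smooth \cite[Theorem 1.f.1]{LT}. With this norm, $L_2(X)$ has the same two properties, and Theorem \ref{char} applies.
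\end{proof}

\subsection{The upper bound}

We prepare the proof of Theorem \ref{upper} with three lemmas. The first turns a bound on a sum of pairings into an approximate solution.

\begin{lemma}\label{average}
Let $(A,B)$ be normalized and let $N$ be even. For $1\le k\le N$, let $\mu_k$ be a finitely supported probability measure on $G_k$. Suppose that, for some $\gamma,\eta\ge0$,
\begin{equation}\label{regret}
R(\zeta):=\sum_{k=1}^N\sigma_k\int c(m-\zeta)\,d\mu_k(m)\le\gamma\|\zeta\|^2+\eta\qquad(\zeta\in Z).
\end{equation}
Let $(x,-a)$ and $(y,b)$ be the averages of the barycenters of $\mu_k$ over odd and over even $k$, respectively. Then $(x,a,y,b)$ is an $\varepsilon$-solution with $\varepsilon=(8\gamma+2\eta)/N$.
\end{lemma}

\begin{proof}
By Lemma \ref{fitz} and Jensen's inequality,
\[
F_A(x,a)+F_B(y,b)\le\frac2NR(0)\le\frac{2\eta}N .
\]
Put $d=(y-x,a+b)$. Since $\sum_k\sigma_k=0$, we have $R(\zeta)=R(0)-\frac N2[d,\zeta]$. Let $z^*$ be a Kuhn--Tucker point with $\|z^*\|\le1$. Then $R(z^*)\ge0$ by \eqref{Gmon}. Hence, for $\|v\|\le1$,
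\[
\frac N2[d,v]=R(z^*-v)-R(z^*)\le4\gamma+\eta .
\]
Taking the supremum over $v$ gives $\|d\|\le(8\gamma+2\eta)/N$.
\end{proof}

\begin{remark}
If $A=\partial f$ and $B=\partial g$, the same use of Jensen's inequality bounds the Fenchel gap $f(x)+f^*(a)+g(y)+g^*(b)$ by $2\eta/N$.
\end{remark}

The second lemma describes what one round can achieve. The proof of its first part follows the minimality argument of \cite{MS} and the duality argument of \cite{SZ}.

\begin{lemma}\label{round}
Let $\Theta:Z\to\R$ be convex and bounded on bounded sets. Assume that $\Theta\ge-c$ and that $\Theta(\zeta)/\|\zeta\|\to\infty$ as $\|\zeta\|\to\infty$.

\emph{(i)} There is a maximally monotone operator $M$, depending only on $\Theta$, with the following property. Every maximally monotone $T$ has a point $m=(x,w)\in\gra T$ with $-w\in Mx$, and every such point satisfies $\Theta+t_m\ge0$ on $Z$.

\emph{(ii)} Let $T$ be maximally monotone and let $\lambda,\eta>0$. Finitely many evaluations of $(J+\lambda T)^{-1}$ produce a finitely supported probability measure $\mu$ on $\gra T$ such that $\Theta+\int t_m\,d\mu(m)\ge-\eta$ on $Z$.
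\end{lemma}

\begin{proof}
(i) The pointwise infimum of a chain of convex functions lying between $-c$ and $\Theta$ is again such a function. By Zorn's lemma there is a minimal one, say $\Gamma$. It is continuous, being convex and bounded above on bounded sets. Put
\[
Q=\{m\in Z:\Gamma+t_m\ge0\text{ on }Z\}.
\]
We claim that
\begin{equation}\label{contact}
\Gamma(m)=-c(m)\qquad(m\in Q).
\end{equation}
Let $m\in Q$, $\zeta\in Z$ and $0\le s\le1$. Since $-[m,\zeta]\le\Gamma(\zeta)-c(m)$, we have
\begin{align*}
-c((1-s)\zeta+sm)&=-(1-s)^2c(\zeta)-s(1-s)[m,\zeta]-s^2c(m)\\
&\le(1-s)\Gamma(\zeta)-s\,c(m).
\end{align*}
So if we reset the value of $\Gamma$ at $m$ to $-c(m)$ and take the convex envelope, the result still lies between $-c$ and $\Gamma$. Minimality gives \eqref{contact}.

For $m,m'\in Q$, it follows that $0\le\Gamma(m')+t_m(m')=-c(m'-m)$. Thus the operator $M$ with graph $\{(x,-w):(x,w)\in Q\}$ is monotone.

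Now let $T$ be maximally monotone. Since $-\Gamma\le c\le F_T$, the sandwich theorem gives $m\in Z$ and $r\in\R$ such that
\[
-\Gamma(\zeta)\le[m,\zeta]-r\le F_T(\zeta)\qquad(\zeta\in Z).
\]
The second inequality, applied on $\gra T$, yields $r\ge F_T(m)\ge c(m)$. The first inequality then shows that $m\in Q$. Evaluating it at $\zeta=m$ and using \eqref{contact}, we get $c(m)\le2c(m)-r$. Hence $r=F_T(m)=c(m)$, and $m\in Q\cap\gra T$.

Taking $T=J-\xi$ with $\xi\in X^*$ shows that $J+M$ is onto, so $M$ is maximal. Finally, $\Theta+t_m\ge\Gamma+t_m\ge0$ for all $m\in Q$.

(ii) Fix an equivalent locally uniformly convex norm $|\cdot|$ on the reflexive space $Z$ (Troyanski's theorem, see \cite{DGZ}). Start from $\zeta_0=0$. Given $\zeta_i=(x,w)$, compute
\[
u=(J+\lambda T)^{-1}(Jx+\lambda w),\qquad m_i=\big(u,\ w+\lambda^{-1}(Jx-Ju)\big)\in\gra T .
\]
Then $c(\zeta_i-m_i)=-\lambda^{-1}\langle x-u,Jx-Ju\rangle\le0$, and therefore
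\begin{equation}\label{cut}
(\Theta+t_{m_i})(\zeta_i)\ge\Theta(\zeta_i)+c(\zeta_i)\ge0 .
\end{equation}
Let
\[
P_i=\{\zeta\in Z:(\Theta+t_{m_j})(\zeta)\le-\eta\text{ for all }j\le i\}.
\]
Stop if $P_i$ is empty. Otherwise let $\zeta_{i+1}$ be the point of $P_i$ of least $|\cdot|$-norm.

Suppose the procedure never stops. The sets $P_i$ are closed, convex, bounded and decreasing, so their intersection is nonempty. Let $\zeta_\infty$ be its point of least norm. Then $|\zeta_i|\le|\zeta_\infty|$, and every weak cluster point of $(\zeta_i)$ lies in the intersection. Hence $\zeta_i\rightharpoonup\zeta_\infty$ and $|\zeta_i|\to|\zeta_\infty|$, which gives $\zeta_i\to\zeta_\infty$. The sequence $(m_i)$ is bounded and $\Theta$ is continuous, so \eqref{cut} implies
\[
\eta\le(\Theta+t_{m_i})(\zeta_i)-(\Theta+t_{m_i})(\zeta_{i+1})\to0 .
\]
This is a contradiction.

Thus $\max_{j\le i}(\Theta+t_{m_j})>-\eta$ on $Z$ for some $i$. By the theorem of the alternative for finitely many convex inequalities, some convex combination of these functions is at least $-\eta$ on $Z$. Its weights define $\mu$.
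\end{proof}

The third lemma provides the functions to which Lemma \ref{round} will be applied.

\begin{lemma}\label{potentials}
Let $N$ be even and $\kappa=\kappa_N(X)$. There are convex functions $L_0,\dots,L_N$ on $Z$ such that $L_N=2\kappa\|\cdot\|^2$,
\[
\tfrac12\|\cdot\|^2\le L_k\le3\kappa\|\cdot\|^2\quad(0\le k\le N),\qquad L_{k-1}\le L_k+\sigma_kc\quad(1\le k\le N).
\]
\end{lemma}

\begin{proof}
Define
\[
L_k(z)=\inf\ \E\Big(2\kappa\|M_N\|^2+\sum_{j=k+1}^N\sigma_jc(M_j)\Big),
\]
where the infimum is over all $Z$-valued martingales $(M_j)_{j=k}^N$ with $M_k=z$. The numbers $e_i=\sum_{j=i}^N\sigma_j$ belong to $\{0,1\}$, because $N$ is even. By Lemma \ref{mart},
\[
\sum_{j=k+1}^N\sigma_j\E c(M_j)=e_{k+1}c(z)+\sum_{i=k+1}^Ne_i\,\E c(dM_i)\ge-\tfrac12\|z\|^2-\kappa\,\E\|M_N\|^2 .
\]
Since $\E\|M_N\|^2\ge\|z\|^2$ and $\kappa\ge1$, this gives the lower bound for $L_k$. The constant martingale gives the upper bound.

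Conditioning on the first step shows that $L_{k-1}(z)$ is the infimum of $\sum_ip_i(L_k+\sigma_kc)(z_i)$ over all finite convex combinations $z=\sum_ip_iz_i$. Thus $L_{k-1}$ is the convex envelope of $L_k+\sigma_kc$, which proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\eta=1/(2N)$. In round $k$ we construct a finitely supported probability measure $\mu_k$ on $G_k$ such that the affine function
\[
\ell_k=-\sum_{j=1}^k\sigma_j\int t_m\,d\mu_j(m)
\]
satisfies $\ell_k\le L_k+k\eta$. This inequality holds for $k=0$, with $\ell_0=0$.

Suppose that it holds for $k-1$, and put $\Theta=L_k-\ell_{k-1}+(k-1)\eta$. This function is known at the start of round $k$. By Lemma \ref{potentials} it is convex, bounded on bounded sets and of quadratic growth, and
\[
\Theta\ge L_k-L_{k-1}\ge-\sigma_kc .
\]
For even $k$, apply Lemma \ref{round} to $\Theta$ and $B$. For odd $k$, apply it to $(x,w)\mapsto\Theta(x,-w)$ and $A$, and reflect the resulting points by $(x,w)\mapsto(x,-w)$. This reflection changes the signs of $c$ and $[\cdot,\cdot]$. In both cases, either part of the lemma gives $\mu_k$ on $G_k$ with
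\[
\Theta+\sigma_k\int t_m\,d\mu_k(m)\ge-\eta .
\]
This is the inequality $\ell_k\le L_k+k\eta$.

Since $c(m-\zeta)=c(\zeta)-t_m(\zeta)$ and $\sum_k\sigma_k=0$, the function $R$ in \eqref{regret} equals $\ell_N$. Hence $R\le2\kappa_N(X)\|\cdot\|^2+\frac12$. By Lemma \ref{average}, the accuracy is $(16\kappa_N(X)+1)/N\le17\kappa_N(X)/N$.
\end{proof}

\subsection{The lower bound}

We first convert a large martingale transform into an oscillation of constant amplitude.

\begin{lemma}\label{oscillation}
Let $N$ be even and $0<\kappa'<\kappa_N(X)$. There exist a finite probability space with a filtration $(\mathcal G_t)_{t=1}^{N+1}$, random vectors $f$ in $X$ and $V$ in $X^*$ of $L_2$-norm one, and numbers $\theta\in\R$ and $\delta>\kappa'/(4N)$, such that $V_t=\E(V\mid\mathcal G_t)$ satisfies
\[
\E\langle f,V_t\rangle=\theta+\sigma_t\delta\qquad(1\le t\le N+1).
\]
\end{lemma}

\begin{proof}
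Choose a martingale $(f_k,\mathcal F_k)_{k=0}^N$ with $f_0=0$, and an $X^*$-valued random vector $W$, such that $f=f_N$ and $W$ have $L_2$-norm one and
\[
\Sigma:=\E\Big\langle\sum_{k=1}^N\sigma_k\,df_k,\ W\Big\rangle>\kappa' .
\]
Put $\mathcal F_k=\mathcal F_0$ for $k<0$ and $\mathcal F_k=\mathcal F_N$ for $k>N$, and let $s_k=\E\langle f,\E(W\mid\mathcal F_k)\rangle$. Then $s_k=0$ for $k\le0$ and $s_k=s_N$ for $k\ge N$. For every $n\ge N$,
\begin{equation}\label{abel}
\Sigma=\sum_{k=1}^n\sigma_k(s_k-s_{k-1})=2\sum_{k=1}^n\sigma_ks_k-\sigma_ns_N .
\end{equation}

Enlarge the probability space by an independent variable $\tau$, uniform on $\{-N,\dots,N-1\}$. The atoms of $\mathcal G_t$ are the sets $\{\tau=i\}\cap P$, where $P$ is an atom of $\mathcal F_{t+i}$. Put $V=\sigma_\tau W$. For $1\le t\le N+1$, formula \eqref{abel} with $n=t+N-1$ gives
\[
\E\langle f,V_t\rangle=\frac1{2N}\sum_{i=-N}^{N-1}\sigma_is_{t+i}=\frac{\sigma_t}{2N}\sum_{k=1}^{t+N-1}\sigma_ks_k=\frac{\sigma_t\Sigma-s_N}{4N}.
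\]
Take $\theta=-s_N/(4N)$ and $\delta=\Sigma/(4N)$.
\end{proof}

We shall copy this filtration into $[0,1]$ one step at a time. A \emph{realization} of $\mathcal G_t$ is a measurable partition $(I_P)$ of $[0,1]$, indexed by the atoms $P$ of $\mathcal G_t$, in which $I_P$ has measure $\mathbb P(P)$. It defines the function $v_t\in L_2(X^*)$ that takes the value $V_t(P)$ on $I_P$. Note that $\|v_t\|\le1$. A realization of a finer $\sigma$-algebra \emph{extends} the given one if $I_{P'}\subset I_P$ whenever $P'\subset P$.

\begin{lemma}\label{hide}
Let $1\le t\le N$, let $\eta>0$, and let $E\subset L_2(X)$ be finite. Every realization of $\mathcal G_t$ extends to a realization of $\mathcal G_{t+1}$ such that $|\langle u,v_{t+1}-v_t\rangle|\le\eta$ for all $u\in E$.
\end{lemma}

\begin{proof}
Approximate each $u\in E$ within $\eta/2$ by a simple function. Choose a finite partition refining $(I_P)$ on whose cells all these simple functions are constant. Divide each cell contained in $I_P$ among the atoms $P'\subset P$ of $\mathcal G_{t+1}$, in the proportions $\mathbb P(P')/\mathbb P(P)$. This defines an extension for which $v_{t+1}-v_t$ has mean zero on every cell. It therefore annihilates the simple functions, and its norm is at most $2$.
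\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the objects of Lemma \ref{oscillation} and fix $\eta>0$. We choose successive realizations of $\mathcal G_1,\dots,\mathcal G_{N+1}$ while the method runs, starting from an arbitrary realization of $\mathcal G_1$. Once $v_1,\dots,v_t$ are chosen, put
\[
H_t=\big\{u\in L_2(X):\sigma_t(\langle u,v_t\rangle-\theta)\ge\delta-t\eta\big\},\qquad C_t=\bigcap_{\substack{1\le s\le t\\ t-s\text{ even}}}H_s .
\]
Let $C_0=L_2(X)$. Let $\Pi_t$ be the pair of normal cone operators of $C_{t-1}$ and $C_t$, with the set of odd index in the role of $A$.

Each pair $\Pi_t$ is normalized. Indeed, extend the current realization in any way to the full $\sigma$-algebra, and let $x^*\in L_2(X)$ be the resulting copy of $f$. Then $\|x^*\|=1$ and $\langle x^*,v_s\rangle=\theta+\sigma_s\delta$ for $s\le t$. Hence $x^*\in C_{t-1}\cap C_t$, and $(x^*,0)$ is a Kuhn--Tucker point.

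In round $t\le N$ we give answers that are admissible for $\partial\iota_{C_t}$. After the round we choose $v_{t+1}$ by Lemma \ref{hide}, where $E$ consists of the first components of all graph points returned so far. For $t=N$ we also include in $E$ the component $x$ of the output $(x,a,y,b)$.

We check that earlier answers remain admissible. Suppose that $(u,u^*)$ was returned in round $t$, and let $s>t$ have the same parity as $t$. Then $u\in C_t\subset H_t$ and
\[
|\langle u,v_s-v_t\rangle|\le(s-t)\eta ,
\]
so $u\in H_s$. Consequently $u\in C_s\subset C_t$, and the normal vector $u^*$ to $C_t$ at $u$ is also normal to $C_s$. By induction, the first $t$ rounds are a run of the method on $\Pi_t$. In particular each round ends after finitely many queries, so the construction is well defined. For the same reason, the complete run is a run on $\Pi_{N+1}$.

The output is therefore an $\varepsilon$-solution for $\Pi_{N+1}$. By Remark \ref{cones}, we have $x\in H_{N+1}$, $y\in H_N$ and $\|x-y\|\le\varepsilon$. Since $N$ is even,
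\[
\langle y,v_N\rangle\ge\theta+\delta-N\eta,\qquad\langle x,v_N\rangle\le\langle x,v_{N+1}\rangle+\eta\le\theta-\delta+(N+2)\eta .
\]
It follows that
\[
\varepsilon\ge\langle y-x,v_N\rangle\ge\frac{\kappa'}{2N}-(2N+2)\eta .
\]
Let $\eta\to0$ and $\kappa'\to\kappa_N(X)$.
\end{proof}

\subsection{Weak monotonicity of the flip}

Let $\|\cdot\|_\circ$ be an equivalent smooth norm on $Z$. Put $K=\frac12\|\cdot\|_\circ^2$, so that $\bJ=\nabla K$ is its duality mapping. Since $S=\nabla c$, for each choice of sign
\begin{equation}\label{convexity}
\pm S\text{ is }(-\rho)\text{-monotone}\quad\Longleftrightarrow\quad\rho K\pm c\text{ is convex}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{char}]
The equivalence of (i) and (ii) follows from Theorems \ref{upper} and \ref{lower}. Clearly (iv) implies (iii). The other two implications follow the method of \cite{Bu,KKV}.

(iii)$\Rightarrow$(i). Suppose that $\rho K+c$ is convex, where $\rho>0$. Put $H(x,w)=\rho K(x,w)+\rho K(x,-w)$. Then $H+c$ and $H-c$ are convex, and $0\le H\le C\|\cdot\|^2$ for some $C$. Let $M_k=(f_k,g_k)$ be a $Z$-valued martingale and let $\varepsilon_k=\pm1$. Lemma \ref{mart} and Jensen's inequality for $H-\varepsilon_kc$ give
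\[
\E\Big\langle\sum_{k=1}^N\varepsilon_k\,df_k,\ g_N\Big\rangle\le\sum_{k=1}^N\big(\E H(M_k)-\E H(M_{k-1})\big)\le C\,\E\|M_N\|^2 .
\]
Taking the supremum over $\|f_N\|_{L_2}\le1$ and $\|g_N\|_{L_2}\le1$, we obtain $\kappa_N(X)\le2C$ for all $N$.

(i)$\Rightarrow$(iv). Both statements are invariant under renorming, so we may assume that $X$ is uniformly convex and uniformly smooth. Then so are $Z$ and $L_2(Z)$. Put $\gamma=1+\sup_N\kappa_N(X)$ and
\[
H(z)=\inf\Big\{\gamma\,\E\|z+M_n\|^2-\sum_{k=1}^n\varepsilon_k\E c(dM_k)\Big\}.
\]
The infimum is over all $n$, all $Z$-valued martingales with $M_0=0$, and all signs $\varepsilon_k$. By Lemma \ref{mart}, the expression in braces is at least $\E\|z+M_n\|^2$. Hence $\|z\|^2\le H(z)\le\gamma\|z\|^2$. Also $H(sz)=s^2H(z)$ for all $s\in\R$.

Given $z,d\in Z$, consider a martingale whose first step is $\pm d$ with equal probabilities, and choose $\varepsilon_1$ so that $\varepsilon_1c(d)=|c(d)|$. Continue on the first branch with a nearly optimal martingale and signs for $z+d$, keeping the second branch constant. Then do the same on the second branch for $z-d$. This shows that
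\[
H(z)\le\tfrac12H(z+d)+\tfrac12H(z-d)-|c(d)| .
\]
Since $\frac12c(z+d)+\frac12c(z-d)-c(z)=c(d)$, the functions $H\pm c$ are midpoint convex. They are locally bounded, hence convex.

For $\|z\|\le1$, the infimum defining $H(z)$ may be restricted to martingales with $\E\|z+M_n\|^2\le\gamma+1$. Using the same martingale and signs at $z+d$ and $z-d$, we find
\[
H(z+d)+H(z-d)-2H(z)\le\gamma\sup_h\big(\|h+d\|^2+\|h-d\|^2-2\|h\|^2\big),
\]
where $h$ ranges over the ball of radius $\sqrt{\gamma+1}$ in $L_2(Z)$. The right-hand side is $o(\|d\|)$, because $L_2(Z)$ is uniformly smooth.

Now put $K=2H+\|\cdot\|^2$. This function is convex, even, 2-homogeneous and comparable to $\|\cdot\|^2$, so $\|z\|_\circ=\sqrt{2K(z)}$ is an equivalent norm. The last estimate makes it uniformly smooth, and the summand $\|\cdot\|^2$ makes it uniformly convex. Finally, $\frac12K\pm c$ is convex, and \eqref{convexity} gives (iv).
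\end{proof}

\begin{remark}
Unless $X$ is isomorphic to a Hilbert space, the norm in (iii) must couple the two variables. Suppose that $\|(x,w)\|_\circ^2=\|x\|_1^2+\|w\|_2^2$ and that $\rho K+c$ is convex. The gradient inequality at $(x,0)$ reads
\[
\tfrac\rho2\phi_1(x+u,x)+\tfrac\rho2\|v\|_2^2+\langle u,v\rangle\ge0 ,
\]
where $\phi_1$ is the function $\phi$ of $\|\cdot\|_1$. Minimizing over $v$ shows that $\|\cdot\|_1$ is 2-uniformly convex. By symmetry, so is $\|\cdot\|_2$. Thus $X$ has cotype 2 and type 2, and Kwapie\'n's theorem applies, as in \cite{HPT}.
\end{remark}

\section{Convergence of the Peaceman--Rachford splitting in UMD spaces}

The methods of Theorem \ref{upper} depend on $N$. In a UMD space, the norm of Theorem \ref{char}(iv) yields a single stationary iteration. Let $\|\cdot\|_\circ$ be an equivalent uniformly convex and uniformly smooth norm on $Z$, with $K$ and $\bJ$ as above. For maximally monotone $A$ and $B$, define $\mathbf A,\mathbf B:Z\rightrightarrows Z^*$ by
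\[
\mathbf A(x,w)=Ax\times\big(-A^{-1}(-w)\big),\qquad\mathbf B(x,w)=Bx\times B^{-1}w .
\]
These are products of maximally monotone operators, so they are maximally monotone. Given $z_0\in Z$, define $z_k=(x_k,w_k)$ by
\begin{equation}\label{PR}
z_k=\begin{cases}(\bJ+\mathbf A)^{-1}(\bJ-S)z_{k-1},&k\text{ odd},\\[2pt](\bJ+\mathbf B)^{-1}(\bJ+S)z_{k-1},&k\text{ even}.\end{cases}
\end{equation}
We also put
\begin{equation}\label{hat}
\hat z_k=(\hat x_k,\hat w_k)=z_{k-1}+\sigma_kS^{-1}(\bJ z_{k-1}-\bJ z_k),
\end{equation}
and $m_k=(x_k,\hat w_k)$, $m_k'=(\hat x_k,w_k)$. Then \eqref{PR} says that $\sigma_kS\hat z_k$ belongs to $\mathbf Az_k$ for odd $k$ and to $\mathbf Bz_k$ for even $k$. Equivalently,
\[
m_k\in G_k\quad\text{and}\quad m_k'\in G_k .
\]
Each step is thus one query to one operator, and its answer is a pair of graph points.

\begin{remark}
Let $X$ be a Hilbert space and $\|\cdot\|_\circ=\|\cdot\|$. Then $\bJ$ is the identity and $\pm S$ are $(-1)$-monotone. Write $R_T=2(I+T)^{-1}-I$. For odd $k$ and $s=x_{k-1}-w_{k-1}$, formula \eqref{PR} gives $x_k=(I+A)^{-1}s$ and $w_k=x_k-s$, so $x_k+w_k=R_As$. The next step gives $x_{k+1}-w_{k+1}=R_BR_As$. Hence \eqref{PR} is exactly the Peaceman--Rachford iteration of \cite{LM}.
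\end{remark}

\begin{theorem}\label{PRthm}
Suppose that $S$ and $-S$ are $(-\rho)$-monotone for $\|\cdot\|_\circ$, where $0<\rho\le1$, and choose $\gamma$ with $K\le\gamma\|\cdot\|^2$. Let $A$ and $B$ be maximally monotone with $(A+B)^{-1}0\ne\emptyset$, and let $(z_k)$ be given by \eqref{PR}.

\emph{(i)} Let $(A,B)$ be normalized, let $z_0=0$, and let $N$ be even. Let $(x,-a)$ and $(y,b)$ be the averages of $\frac12(m_k+m_k')$ over odd and over even $k\in\{1,\dots,N\}$, respectively. Then $(x,a,y,b)$ is an $(8\gamma/N)$-solution.

\emph{(ii)} If $\rho<1$, then for every $z_0$ the sequence $(z_k)$ is bounded, $z_k-z_{k-1}\to0$, and every weak cluster point of $(z_k)$ is a Kuhn--Tucker point.

\emph{(iii)} If $\rho<1$, $X$ is uniformly convex and $A$ is $\alpha$-monotone with $\alpha>0$, then for every $z_0$ the sequence $(x_k)$ converges strongly to the unique zero of $A+B$.
\end{theorem}

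\begin{proof}
Put
\[
D(\zeta,z)=K(\zeta)-K(z)-\langle\zeta-z,\bJ z\rangle,\qquad D_k(\zeta,z)=D(\zeta,z)+\sigma_kc(\zeta-z).
\]
A Bregman distance with a bilinear correction also appears in the primal-dual analysis of \cite{CP}. By \eqref{convexity} we have $|c(\zeta-z)|\le\rho D(\zeta,z)$, so
\begin{equation}\label{compare}
(1-\rho)D\le D_k\le2D .
\end{equation}
For every $\zeta\in Z$, the definitions of $m_k$, $m_k'$ and $\hat z_k$ give
\begin{align*}
\sigma_k\big(c(m_k-\zeta)+c(m_k'-\zeta)\big)&=\sigma_k[z_k-\zeta,\hat z_k-\zeta]\\
&=\langle z_k-\zeta,\bJ z_{k-1}-\bJ z_k\rangle+\sigma_k[z_k-\zeta,z_{k-1}-\zeta].
\end{align*}
We expand the last two terms by the identities
\begin{align*}
\langle z_k-\zeta,\bJ z_{k-1}-\bJ z_k\rangle&=D(\zeta,z_{k-1})-D(\zeta,z_k)-D(z_k,z_{k-1}),\\
[z_k-\zeta,z_{k-1}-\zeta]&=c(\zeta-z_{k-1})+c(\zeta-z_k)-c(z_k-z_{k-1}).
\end{align*}
Since $\sigma_{k+1}=-\sigma_k$, we arrive at
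\begin{equation}\label{key}
\begin{aligned}
&\sigma_k\big(c(m_k-\zeta)+c(m_k'-\zeta)\big)+D_k(z_k,z_{k-1})\\
&\qquad=D_k(\zeta,z_{k-1})-D_{k+1}(\zeta,z_k).
\end{aligned}
\end{equation}

(i) Let $\mu_k$ give mass $\frac12$ to each of $m_k$ and $m_k'$. Summing \eqref{key} and using \eqref{compare}, we see that the function in \eqref{regret} satisfies
\[
R(\zeta)\le\tfrac12D_1(\zeta,0)\le K(\zeta)\le\gamma\|\zeta\|^2 .
\]
Now apply Lemma \ref{average} with $\eta=0$.

(ii) Take for $\zeta$ a Kuhn--Tucker point $z^*=(x^*,w^*)$. By \eqref{Gmon} and \eqref{compare}, all terms on the left of \eqref{key} are nonnegative. Hence $D(z^*,z_k)$ is bounded, and
\begin{equation}\label{sums}
\sum_kD(z_k,z_{k-1})<\infty,\qquad\sum_k\sigma_kc(m_k-z^*)<\infty .
\end{equation}
So $(z_k)$ is bounded, and uniform convexity gives $z_k-z_{k-1}\to0$. By uniform smoothness, $\bJ z_k-\bJ z_{k-1}\to0$. It then follows from \eqref{hat} that $m_k-z_k\to0$.

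Let $(\bar x,\bar w)$ be a weak cluster point of $(z_k)$. Consecutive terms of $(m_k)$ provide sequences $p_j\in G_1$ and $q_j\in G_2$ that converge weakly to $(\bar x,\bar w)$ and satisfy $p_j-q_j\to0$. By Lemma \ref{fitz},
\[
F_A(\bar x,-\bar w)+F_B(\bar x,\bar w)\le\liminf_j\big(c(q_j)-c(p_j)\big)=0 .
\]
Thus $(\bar x,-\bar w,\bar x,\bar w)$ is a $0$-solution, and $(\bar x,\bar w)$ is a Kuhn--Tucker point.

(iii) For odd $k$ we have $-\hat w_k\in Ax_k$ and $-w^*\in Ax^*$. Therefore
\[
\sigma_kc(m_k-z^*)\ge\alpha\langle x_k-x^*,Jx_k-Jx^*\rangle\ge\tfrac\alpha2\phi(x^*,x_k).
\]
By \eqref{sums} and the uniform convexity of $X$, we get $x_k\to x^*$ along odd $k$. By (ii) the whole sequence converges. Since $x^*$ was an arbitrary zero of $A+B$, the zero is unique.
\end{proof}

Moving a multiple of $J$ from one operator to the other, we obtain convergence under the condition $\alpha+\beta>0$ considered in \cite{DP,HPT}.

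\begin{corollary}\label{PRcor}
Let $X$ be a smooth and uniformly convex UMD space, and give $Z$ the norm of Theorem \ref{char}\emph{(iv)}. Let $A$ be maximally $\alpha$-monotone and $B$ maximally $\beta$-monotone, with $\alpha+\beta>0$ and $(A+B)^{-1}0\ne\emptyset$. Apply \eqref{PR} to the pair $(A+\beta J,\,B-\beta J)$. Then, for every $z_0$, the sequence $(x_k)$ converges strongly to the unique zero of $A+B$.
\end{corollary}

\begin{proof}
The operators $A-\alpha J$ and $B-\beta J$ are maximally monotone. The operator $A+\beta J$ is $(\alpha+\beta)$-monotone. It is maximally monotone, because
\[
J+(A+\beta J)=(1+\alpha+\beta)J+(A-\alpha J)
\]
is onto. The new pair has the same sum as $(A,B)$, so Theorem \ref{PRthm}(iii) applies with $\rho=\frac12$.
\end{proof}

\section{Conclusions}

For a reflexive, smooth and strictly convex space $X$ and even $N$, the best accuracy of deterministic $N$-round splitting for normalized problems in $L_2(X)$ is of order $\kappa_N(X)/N$. The Hilbert space rate in $L_2(X)$ therefore characterizes the UMD property of $X$. In UMD spaces this rate is attained by a stationary Peaceman--Rachford iteration, whose step condition is the weak monotonicity of the flip in the sense of \cite{HPT}.

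Our bounds count alternations between the two operators and do not bound the work within a round. In particular, a step of \eqref{PR} is a resolvent in $X\times X^*$ for a new norm. We do not know whether the rate $O(1/N)$ is attainable in $L_p$, $p\ne2$, with a bounded number of ordinary resolvents $(J+\lambda T)^{-1}$ per round. The lower bound is proved in $L_2(X)$, and the optimal rate in a general space $X$ itself remains to be determined.

\end{document}
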